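\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\epsilon}
\newcommand{\ld}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\gm}{\gamma}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\iopt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{Ordered $k$-Median with Demands:\\ Finding Proxy Costs One Scale at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ordered $k$-median when each point $j$ stands for $d_j$ clients and the demands $d_j$ are written in binary. The known constant-factor algorithms for ordered $k$-median try $N^{O(1/\e)}$ proxy cost functions, where $N$ is the number of clients, and so they take exponential time on such inputs. We show that $(\frac1\e\log N)^{O(1/\e^4)}$ adaptively chosen proxies suffice to find one whose LP value is at most $1+\e$ times the optimum. For every fixed $\e>0$, this gives deterministic polynomial-time algorithms with approximation ratio $5+\e$ in general metrics, $3+\e$ if $k+1$ centers may be opened, and $1+\e$ on a line. For unit demands, the algorithms run in time $f(\e)$ times a fixed polynomial. The main tool is a lemma that splits the difference between two solutions into nearly independent exchanges, one for each range of distances. We also show that the problem is strongly NP-hard on a line, even for unit demands, and that with binary demands and a partition-matroid constraint on the centers it has no constant-factor approximation unless P${}={}$NP.
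\end{abstract}

\section{Introduction}
An instance of {\em ordered $k$-median with demands} consists of a metric space $(\D,\{c_{ij}\})$ on $n$ points, an integer $1\leq k<n$, and an integer demand $d_j\geq 1$ for every $j\in\D$. We think of $j$ as hosting $d_j$ clients, and write $N=\sum_jd_j$. There are also weights $w_1\geq\dots\geq w_N\geq 0$, with $w_1>0$. For a set $F\subseteq\D$ of centers, let $c(j,F)=\min_{i\in F}c_{ij}$, and let $\vec c^{\,\downarrow}\in\R^N$ list $d_j$ copies of $c(j,F)$ for every $j$, in non-increasing order. We seek a set $F$ of at most $k$ centers that minimizes
\[
\cost(F):=\sum_{p=1}^Nw_p\,\vec c^{\,\downarrow}_p ,
\]
and we denote the minimum by $\iopt$. Demands are written in binary. The weights are given by listing their runs of equal values, or in any other form that lets us compute $W(x):=w_1+\dots+w_x$ in polynomial time. We write $L$ for the input size, so $\log N\leq L$.%
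\footnote{Demands are multiplicities. This differs from the model, common in location theory, in which distances are multiplied by client weights before they are sorted.}

Unit demands give the usual ordered $k$-median problem. It includes $k$-center, $k$-median, and the $\ell$-centrum problem of minimizing $\Top_\ell(F)$, the sum of the $\ell$ largest assignment costs. Demands appear whenever the data has been summarized, for instance by a coreset~\cite{BravermanJKW19}. They also let us describe a random client, located at $j$ with probability $d_j/N$, when rare locations matter. In that case $\cost(F)$ is a weighted sum of the quantiles of the client's distance to $F$.

For unit demands, Aouad and Segev~\cite{AouadS19} gave an $O(\log n)$-approximation. Byrka, Sornat and Spoerhase~\cite{ByrkaSS18} and Chakrabarty and Swamy~\cite{ChakrabartyS18} obtained the ratios $38+\e$ and $18+\e$, and the latter authors then reached $5+\e$~\cite{ChakrabartyS19}. All these algorithms replace the objective by a sum of {\em proxy costs} $g(c(j,F))$. A good function $g$ depends on the optimal solution, and it is found by an enumeration that goes back to~\cite{AouadS19}: one makes a guess at each of $O(\frac1\e\log\frac N\e)$ scales, and tries all $(N/\e)^{O(1/\e)}$ combinations. Later work~\cite{DengZ20,PulyassaryS26} uses similar enumerations. A footnote in~\cite{ChakrabartyS18} observes that proxy costs derived from an estimate of $\iopt$ alone lead to a logarithmic ratio, but not to a constant one.

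Thus demands, which cause no difficulty for $k$-median, $k$-center or $\ell$-centrum, make these constant-factor algorithms exponential. We ask whether this is necessary. {\em Must the guesses at different scales be made jointly?}

We show that they can be made a few scales at a time. In Section~\ref{frac}, we find proxy costs whose LP value is at most $(1+\e)\iopt$ by solving only $(\frac1\e\log N)^{O(1/\e^4)}$ small LPs. In Section~\ref{integral}, we deduce a polynomial-time $(5+\e)$-approximation for every fixed $\e>0$. To our knowledge, no polynomial-time constant-factor approximation was known for binary demands. The ratio improves to $3+\e$ with one extra center, and to $1+\e$ when the points lie on a line. For unit demands, the running time is $f(\e)\cdot\poly(L)$, so $1/\e$ no longer appears in the exponent.

Two hardness results complement these algorithms. The $\ell$-centrum problem is polynomially solvable on trees~\cite{Tamir01}, but we show that ordered $k$-median is strongly NP-hard on a line. Hence the time needed to find the proxy costs cannot be polynomial in $1/\e$, unless P${}={}$NP. We also show that the cardinality constraint matters. Under a matroid constraint on the centers there is a constant-factor approximation for unit demands~\cite{DengZ20}, but there is none for binary demands, unless P${}={}$NP.

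\subsection{Relationship with the work of Chakrabarty and Swamy~\cite{ChakrabartyS18,ChakrabartyS19}}
We use the threshold form of proxy costs from~\cite{ChakrabartyS19}, and Claims~\ref{sparse} and~\ref{under} are variants of facts proved there. The factor $5$ also comes from~\cite{ChakrabartyS19}, and we do not improve on it with $k$ centers. Our main contribution is the search that replaces the enumeration, together with the exchange argument behind it (Lemmas~\ref{exchange} and~\ref{key}). The search borrows three general devices: comparing a local optimum with a global one through test swaps~\cite{AryaGKMMP04}, averaging over shifted partitions~\cite{Baker94}, and guessing a few large items, as one does for knapsack.

The rounding in Section~\ref{round} is assembled from known ideas. As in~\cite{ChakrabartyS18,ChakrabartyS19}, we run the Jain--Vazirani algorithm~\cite{JainV01} on proxy costs. The continuity of its dual solution is due to Charikar and Guha~\cite{CharikarG99}, and passing through independent sets of intermediate sizes is an idea from~\cite{ArcherRS03,AhmadianNSW17}. We give the full proof because we need a running time polynomial in $\log N$.

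\section{The fractional setting} \label{frac}
Throughout, $1/\e$ is an integer that is at least $250$. We first normalize the instance. Scale the weights so that $w_1=1$. Compute a $2$-approximate $k$-center solution $F_0$~\cite{Gonzalez85}, and scale the distances so that its radius is $2$. Then $1\leq\iopt\leq\cost(F_0)\leq 2N$. Now replace each $c_{ij}$ by $\min\{c_{ij},C\}$, where $C:=3N$. This is again a metric, and a solution whose new cost is below $C$ has the same cost in both metrics. So $\iopt$ is unchanged, and we may work in the new metric, provided we finally return the better of $F_0$ and the solution we find. We write $\ball(j,r)=\{i:c_{ij}\leq r\}$ and $x^+=\max\{x,0\}$.

Let $P=\bigl\{\min\{N,\lfloor(1+\e)^p\rfloor\}:p=0,1,\dots\bigr\}$, so that $|P|=O(\frac1\e\log N)$. The index $\ell$ ranges over $P$.

\begin{claim} \label{sparse}
We can compute $\delta_\ell\geq0$ with $\sum_\ell\delta_\ell=1$ such that, for every nonempty $F$,
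\[
\sum_\ell\delta_\ell\Top_\ell(F)\leq\cost(F)\leq(1+\e)\sum_\ell\delta_\ell\Top_\ell(F).
\]
\end{claim}

\begin{proof}
Let $\widetilde W$ interpolate $W$ linearly between the points of $\{0\}\cup P$. It is concave and non-decreasing, so $\widetilde W(x)=\sum_\ell\delta_\ell\min\{x,\ell\}$ with $\delta_\ell\geq0$ and $\sum_\ell\delta_\ell=\widetilde W(1)=1$. If $\ell<\ell'$ are consecutive in $P$, then $\ell'<(1+\e)(\ell+1)$. So every integer $x\in(\ell,\ell']$ satisfies $W(x)\geq\widetilde W(x)\geq\frac{x}{\ell'}W(\ell')\geq W(x)/(1+\e)$. Let $N_F(r)$ be the total demand at distance more than $r$ from $F$. The claim follows because $\cost(F)=\int_0^\infty W(N_F(r))\,dr$ and $\Top_\ell(F)=\int_0^\infty\min\{N_F(r),\ell\}\,dr$.
\end{proof}

A {\em threshold vector} is a vector $t\in[0,C]^P$. Define
\[
m_\ell=\ell\delta_\ell,\qquad \|t\|=\sum_\ell m_\ell|t_\ell|,\qquad g_t(x)=\sum_\ell\delta_\ell(x-t_\ell)^+ .
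\]
The proxy cost $g_t$ is non-decreasing, and $g_t(x)\leq x$.

\begin{claim} \label{under}
For all $t$, $F$ and $\gm\geq1$, we have $\cost(F)\leq(1+\e)\gm\bigl(\|t\|+\sum_jd_j\,g_t(c(j,F)/\gm)\bigr)$.
\end{claim}

\begin{proof}
For every $x\geq0$ we have $\Top_\ell(F)\leq\ell x+\sum_jd_j(c(j,F)-x)^+$, with equality when $x$ is the $\ell$-th largest assignment cost. Take $x=\gm t_\ell$ and apply Claim~\ref{sparse}.
\end{proof}

Each threshold vector gives an LP with $O(n^2)$ variables, whose optimal value we denote by $\OPT_t$.
\begin{alignat*}{2}
\min\quad & \|t\|+\sum_{j}\sum_i d_j\,g_t(c_{ij})\,x_{ij} \tag{P$_t$}\\
\text{s.t.}\quad & \sum_ix_{ij}=1\quad\forall j,\qquad 0\leq x_{ij}\leq y_i\quad\forall i,j,\qquad \sum_iy_i\leq k .
\end{alignat*}

\begin{theorem} \label{search}
We can deterministically compute a threshold vector $t$ with $\OPT_t\leq\bigl(1+O(\e)\bigr)\iopt$ in time $(\frac1\e\log N)^{O(1/\e^4)}\cdot\poly(L)$. The algorithm solves $(\frac1\e\log N)^{O(1/\e^4)}$ LPs, each with $O(n^2)$ variables.
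\end{theorem}

The algorithm charges a price $\ld$ for each center and runs a local search on $t$. A move guesses afresh the thresholds that lie in one range of distances. We show that a local optimum is nearly a global one, and we raise $\ld$ slowly until some move takes the number of centers from above $k$ to at most $k$. Every move will be small in the norm $\|\cdot\|$, so the solutions before and after this last move can be averaged at little cost.

A {\em fractional solution} is a vector $y\in\R_+^\D$ whose total mass $|y|:=\sum_iy_i$ is at least $1$; it may exceed $k$. We write $y(X)=\sum_{i\in X}y_i$. For $\theta\in(0,1]$, let $c_j(y,\theta)$ be the least $r$ with $y(\ball(j,r))\geq\theta$, and put
\[
\Phi(t,y)=\|t\|+\sum_jd_j\int_0^1g_t\bigl(c_j(y,\theta)\bigr)\,d\theta .
\]
This is the objective value of (P$_t$) for the best assignment $x$ given $y$, which uses nearer centers first. In particular, $\Phi(t,y)$ is convex in $y$. Fix an optimal solution $O$ with $|O|=k$, and let $y^*$ be its indicator vector.

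\subsection{Exchanging centers in one range of distances}
Let $y$ be a fractional solution, and let $0\leq a<b$. We modify $y$ by closing the mass whose distance to $O$ lies in $[a,b)$, and opening each center of $O$ to the extent that its distance to $y$ lies in $[a,b)$. Formally, for $o\in O$ let $A_o(r)=\min\bigl\{1,\,y(\{i:c_{io}<r\})\bigr\}$. We obtain $y^{[a,b)}$ from $y$ by first setting $y_i$ to $0$ whenever $c(i,O)\in[a,b)$, and then adding mass $A_o(b)-A_o(a)$ at every $o\in O$.

The next lemma says that this exchange does no harm at smaller distances, imitates $O$ inside the range, and has only an additive effect at larger distances.

\begin{lemma} \label{exchange}
The vector $y'=y^{[a,b)}$ is a fractional solution. Fix $j$ and $\theta$, and let $x=c_j(y,\theta)$, $x^*=c(j,O)$ and $x'=c_j(y',\theta)$. Then:
\begin{enumerate}[(i), nosep]
\item if $x+x^*<a$, then $x'\leq x$;
\item if $x+x^*<b$, then $x'\leq x^*+a$;
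\item in all cases, $x'\leq x+2b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mass at distance less than $a$ from a center $o\in O$ is not closed, and it is at least $A_o(a)$. Counting also the mass added at $o$, we get
\begin{equation} \label{near}
y'(\ball(o,a))\geq A_o(b)\qquad\text{for all }o\in O.
\end{equation}
Let $o_j$ be a center of $O$ nearest to $j$. All of $\ball(j,x)$ is within distance $x+x^*$ of $o_j$. In case (i), no mass in this ball is closed. In case (ii), we have $A_{o_j}(b)\geq\theta$, and \eqref{near} applies.

For (iii), let $Q=O\cap\ball(j,x+b)$. If $A_o(b)=1$ for some $o\in Q$, then $y'(\ball(j,x+b+a))\geq1$ by \eqref{near}. Otherwise, each $o\in Q$ receives the entire $y$-mass of its annulus $\{i:a\leq c_{io}<b\}$. Every closed point of $\ball(j,x)$ lies in the annulus of its nearest center in $O$, and this center is in $Q$. Hence $y'(\ball(j,x+b))\geq y(\ball(j,x))\geq\theta$. Taking $\theta=1$ shows that $|y'|\geq1$.
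\end{proof}

\subsection{Guesses and moves}
Let $\Gamma$ consist of $C$ and all numbers $\frac\e N(1+\e)^p<C$ with integer $p\geq0$. Let $t^*_\ell$ be the $\ell$-th largest assignment cost of $O$, rounded up to $\Gamma$. The vector $t^*$ is non-increasing in $\ell$. The equality case in the proof of Claim~\ref{under} gives $\Phi(t^*,y^*)\leq(1+\e)\iopt+\e\leq(1+2\e)\iopt$. We guess a power $B$ of $1+\e$ with $(1+2\e)\iopt\leq B\leq(1+4\e)\iopt$. Thus $\Phi(t^*,y^*)\leq B$.

We also guess the few values of $t^*$ that matter individually. Call $v\in\Gamma$ {\em heavy} if $v\sum_{\ell:\,t^*_\ell\geq v}m_\ell>\e^3B$. Let $\mu_\ell=\sum_{\ell'\leq\ell}m_{\ell'}$, and define the intervals
\[
J_\ell=\begin{cases}\{t^*_\ell\}&\text{if $t^*_\ell$ is heavy;}\\
\{x\in[0,C]:\mu_\ell x\leq\e^3B\}&\text{otherwise.}\end{cases}
\]
Since $t^*$ is non-increasing, we have $t^*_\ell\in J_\ell$ in both cases.

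\begin{claim} \label{guess}
We can list $(\frac1\e\log N)^{O(1/\e^4)}$ candidates for $\bigl(B,(J_\ell)_{\ell\in P}\bigr)$, one of which is correct.
\end{claim}

\begin{proof}
We have $\sum_{v\in\Gamma}v\sum_{\ell:\,t^*_\ell\geq v}m_\ell=\sum_\ell m_\ell\sum_{v\in\Gamma:\,v\leq t^*_\ell}v\leq\frac3\e\|t^*\|\leq\frac{3B}\e$. So there are at most $3/\e^4$ heavy values. It suffices to guess $B$, each heavy value, and the set of consecutive indices on which $t^*$ takes that value. There are $O(\frac1\e\log N)$ choices for $B$, and $|\Gamma|=O(\frac1\e\log\frac N\e)$.
\end{proof}

The search may leave these intervals, but it pays a penalty for doing so. Define
\[
E(t)=\sum_\ell m_\ell\dist(t_\ell,J_\ell),\qquad
\Psi_\ld(t,y)=\Phi(t,y)+\tfrac1\e E(t)+\ld(|y|-k).
\]

We now describe the moves. Let $q=1/\e^2$ and $\eta=2^{-q}\e/N$. Let $H=O(\log\frac N\e)$ be the least integer with $\eta2^{(H-1)q}>4C$. Each {\em offset} $s\in\{0,\dots,q-1\}$ defines {\em cut points} $r_h=\eta2^{s+(h-1)q}$ for $h=1,\dots,H$. With $r_0=0$, these give $H$ disjoint {\em windows} $[r_{h-1},r_h)$ that cover $[0,4C]$. Each number $\eta2^p$ is a cut point of at most one offset. Hence, for every $z\geq0$,
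\begin{equation} \label{shift}
\text{the cut points that are at most $z$, taken over all offsets, sum to at most $2z$.}
\end{equation}

Given a threshold vector $t$, a window $[a,b)$, and a non-increasing {\em target} $u\in\Gamma^P$, set
\begin{equation} \label{move}
t'_\ell=\begin{cases}
t_\ell&\text{if }4\max\{t_\ell,u_\ell\}<a;\\
\max\{u_\ell,a\}+a&\text{if }a\leq4\max\{t_\ell,u_\ell\}<b;\\
t_\ell+2b&\text{if }4\max\{t_\ell,u_\ell\}\geq b,
\end{cases}
\end{equation}
and then lower to $C$ any coordinate that exceeds $C$. We call $t'$ a {\em neighbor} of $t$. The three cases mirror those of Lemma~\ref{exchange}.

The vector $t'$ depends on $u$ only through which coordinates are below $a/4$, which are at least $b/4$, and the values of the others. The interval $[a/4,b/4)$ contains $O(q/\e)$ points of $\Gamma$, and $u$ is monotone. So $t$ has at most $qH(|P|+1)^{O(1/\e^3)}$ neighbors, and we can list them.

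\begin{lemma} \label{key}
Suppose that the guess is correct and that $\Phi(t,y)+\frac1\e E(t)\leq2B$. Then there are neighbors $t^1,\dots,t^H$ of $t$ and fractional solutions $y^1,\dots,y^H$ such that $\|t^h-t\|\leq9\e B$ for all $h$, and for every $\ld$,
\begin{equation} \label{keyineq}
\sum_{h=1}^H\bigl(\Psi_\ld(t^h,y^h)-\Psi_\ld(t,y)\bigr)\leq(1+200\e)B-\Psi_\ld(t,y).
\end{equation}
\end{lemma}

\begin{proof}
Consider an offset, to be chosen later. Let $y^h=y^{[r_{h-1},r_h)}$, and let $t^h$ be given by \eqref{move} for the window $[r_{h-1},r_h)$ and the target $t^*$. We may ignore the lowering of coordinates to $C$, since it changes no proxy cost and cannot increase $\|t^h\|$, $E(t^h)$ or $\|t^h-t\|$.

Let $M_\ell=\max\{t_\ell,t^*_\ell\}$, and let $h_\ell$ be the index of the window containing $4M_\ell$. We have $h_\ell\geq2$, since $t^*_\ell\geq\e/N>r_1$. By \eqref{move},
\begin{equation} \label{cases}
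t^h_\ell=t_\ell+2r_h\ \ (h<h_\ell),\qquad
t^h_\ell-t^*_\ell\in[r_{h-1},2r_{h-1}]\ \ (h=h_\ell),\qquad
t^h_\ell=t_\ell\ \ (h>h_\ell).
\end{equation}
We bound the change in each part of $\Psi_\ld$, summed over $h$.

\medskip\noindent{\it Number of centers.}
The mass at each point is closed in exactly one window. The mass added at $o\in O$ sums to $A_o(r_H)-A_o(0)=1$. Therefore
\begin{equation} \label{count}
\sum_h\bigl(|y^h|-|y|\bigr)=k-|y|.
\end{equation}

\noindent{\it Thresholds and penalty.}
Let $\psi_\ell(x)=x+\frac1\e\dist(x,J_\ell)$, so that $\|t\|+\frac1\e E(t)=\sum_\ell m_\ell\psi_\ell(t_\ell)$. This function is $\frac2\e$-Lipschitz, and $\psi_\ell(t^*_\ell)=t^*_\ell$. Define the {\em overshoot} of $t^h_\ell$ as $t^h_\ell-t^*_\ell$ if $h=h_\ell$, and as $t^h_\ell-t_\ell$ otherwise. By \eqref{cases}, the overshoots of index $\ell$ are nonnegative and sum to at most $4\sum_{h<h_\ell}r_h$. With $S=\sum_\ell m_\ell\sum_{h<h_\ell}r_h$, we get
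\begin{equation} \label{thresh}
\sum_h\sum_\ell m_\ell\bigl(\psi_\ell(t^h_\ell)-\psi_\ell(t_\ell)\bigr)\leq\|t^*\|-\|t\|-\tfrac1\e E(t)+\tfrac8\e S.
\end{equation}

\noindent{\it Proxy costs.}
Fix $j$, $\theta$ and $\ell$. Let $x=c_j(y,\theta)$, $x^*=c(j,O)$ and $x^h=c_j(y^h,\theta)$. Put $f=(x-t_\ell)^+$, $f^*=(x^*-t^*_\ell)^+$ and $f^h=(x^h-t^h_\ell)^+$. Let $p$ be the index of the window containing $x+x^*$. We combine \eqref{cases} with the three parts of Lemma~\ref{exchange}.
\begin{itemize}[nosep]
\item If $h<h_\ell$, then $f^h\leq f$ by (iii).
\item If $h>\max\{h_\ell,p\}$, then $f^h\leq f$ by (i).
\item If $h=h_\ell\geq p$, then $f^h\leq f^*$ by (ii).
\item If $h_\ell\leq h<p$, then $t_\ell\leq r_h$, so $f^h\leq x+2r_h\leq f+3r_h$ by (iii).
\item If $h=p>h_\ell$, then $t^*_\ell\leq r_{p-1}$, so $f^h\leq x^*+r_{p-1}\leq f^*+2r_{p-1}$ by (ii).
\end{itemize}
These cases cover every $h$, and $f^*$ appears exactly once, for $h=\max\{h_\ell,p\}$. Hence
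\begin{equation} \label{proxy}
\sum_h(f^h-f)\leq f^*-f+5\rho,\qquad\text{where}\quad \rho=\rho(j,\theta,\ell)=\sum_{h:\ 4M_\ell<r_h\leq x+x^*}r_h .
\end{equation}
Let $R=\sum_jd_j\sum_\ell\delta_\ell\int_0^1\rho\,d\theta$. Multiply \eqref{proxy} by $d_j\delta_\ell$, integrate over $\theta$, and sum over $j$ and $\ell$. Adding \eqref{thresh} and $\ld$ times \eqref{count}, we find that the left side of \eqref{keyineq} is at most
\[
\Phi(t^*,y^*)-\Psi_\ld(t,y)+\tfrac8\e S+5R .
\]

\noindent{\it Choosing the offset.}
By \eqref{shift}, the sum of $S$ over all offsets is at most $\sum_\ell8m_\ell M_\ell\leq8(\|t\|+\|t^*\|)\leq24B$. If $x+x^*\leq4M_\ell$, then $\rho=0$ for every offset. Otherwise $t_\ell+t^*_\ell\leq\frac12(x+x^*)$, so $x+x^*\leq2(f+f^*)$, and by \eqref{shift} the sum of $\rho$ over all offsets is at most $4(f+f^*)$. So the sum of $R$ over all offsets is at most $4\bigl(\Phi(t,y)+\Phi(t^*,y^*)\bigr)\leq12B$. We can therefore choose an offset with
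\[
\tfrac8\e S+5R\leq\tfrac1q\bigl(\tfrac{192}\e+60\bigr)B\leq200\e B .
\]
This proves \eqref{keyineq}. It also gives $4S\leq100\e^2B\leq\e B$.

\medskip\noindent{\it Size of the moves.}
Fix $h$. We have $\|t^h-t\|\leq4S+\sum_{\ell:\,h_\ell=h}m_\ell|t_\ell-t^*_\ell|$. If $t^*_\ell$ is heavy, then $|t_\ell-t^*_\ell|=\dist(t_\ell,J_\ell)$. Otherwise $J_\ell=[0,\kappa_\ell]$ for some $\kappa_\ell\geq t^*_\ell>0$. If $M_\ell\geq2\kappa_\ell$, then $|t_\ell-t^*_\ell|\leq M_\ell=t_\ell\leq2\dist(t_\ell,J_\ell)$. Indices of these two kinds contribute at most $2E(t)\leq4\e B$.

The remaining indices satisfy $\mu_\ell M_\ell\leq2\e^3B$ and $|t_\ell-t^*_\ell|\leq M_\ell$. Their values $M_\ell$ lie in $[r_{h-1}/4,r_h/4)$, which is a union of $q$ intervals of the form $[z,2z)$. Consider the remaining indices with $M_\ell\in[z,2z)$, and let $\ell'$ be the largest of them. Their $m_\ell$ values sum to at most $\mu_{\ell'}\leq2\e^3B/z$, so they contribute at most $4\e^3B$. Altogether, $\|t^h-t\|\leq\e B+4\e B+4q\e^3B=9\e B$.
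\end{proof}

\subsection{Proof of Theorem~\ref{search}}
We run the following procedure for every guess from Claim~\ref{guess}. Among the vectors returned, we output one with the smallest value of $\OPT_t$.

\begin{enumerate}[label=S\arabic*., topsep=0.5ex, itemsep=0.5ex]
\item {\bf Initialization.} Set $t_\ell=\min J_\ell$ for all $\ell$, $y_i=1$ for all $i$, and $\ld=\e B/n$.

\item {\bf Search.} Repeat the following. If $\Psi_\ld(t,y)>2B$, abandon the guess. If $\ld\geq2NC/\e$, return $t$. Otherwise, minimize $\Psi_\ld(t',y')$ over all neighbors $t'$ of $t$ with $\|t'-t\|\leq9\e B$ and all fractional solutions $y'$. This takes one facility-location LP for each $t'$.
\begin{itemize}[nosep]
\item If there is no such neighbor, or $\Psi_\ld(t',y')>\Psi_\ld(t,y)-\e B/H$, multiply $\ld$ by $1+\e$.
\item Otherwise, if $|y'|>k$, replace $(t,y)$ by $(t',y')$.
\item Otherwise, go to step S3.
\end{itemize}

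\item {\bf Crossing.} Return the coordinatewise maximum $\bar t$ of $t$ and $t'$.
\end{enumerate}

\noindent{\it Analysis.}
We always have $|y|>k$, so all three terms of $\Psi_\ld(t,y)$ are nonnegative. Hence, for any guess, there are at most $2H/\e$ moves for each of the $O(\frac1\e\log\frac N\e)$ values of $\ld$. Every threshold is at most $C$ and is an integer combination of $\eta$ and the points of $\Gamma$, so it has $\poly(\frac1\e,\log N)$ bits. Together with our bounds on the numbers of guesses and neighbors, this gives the running time.

Now consider the correct guess. We claim that $\Psi_\ld(t,y)\leq B':=(1+\e)(1+201\e)B$ at all times. Since $B'\leq2B$, the guess is then never abandoned. Initially $\Psi_\ld(t,y)\leq\|t^*\|+\ld n\leq(1+\e)B$, and a move only decreases $\Psi_\ld$. When $\ld$ is about to be raised, Lemma~\ref{key} applies, and each term on the left of \eqref{keyineq} exceeds $-\e B/H$. So $\Psi_\ld(t,y)\leq(1+201\e)B$ at that moment, and raising $\ld$ multiplies this value by at most $1+\e$.

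Suppose that we return in step S3. Choose $\pi\in[0,1]$ so that $\bar y=\pi y+(1-\pi)y'$ has mass $k$. Raising thresholds does not increase proxy costs, and both $\|\bar t-t\|$ and $\|\bar t-t'\|$ are at most $9\e B$. By convexity,
\begin{align*}
\OPT_{\bar t}\leq\Phi(\bar t,\bar y)&\leq\pi\Phi(t,y)+(1-\pi)\Phi(t',y')+9\e B\\
&\leq\pi\Psi_\ld(t,y)+(1-\pi)\Psi_\ld(t',y')+9\e B\leq B'+9\e B,
\end{align*}
where the second line holds because the terms involving $\ld$ cancel.

Suppose instead that we return in step S2. Then $|y|-k\leq2B/\ld\leq\e B/(NC)$. Multiply $y$ and its assignment by $k/|y|$. This leaves a fraction at most $|y|-k$ of each client unassigned. Since $k\geq1$, we can assign that fraction to mass which the client does not yet use, at proxy cost at most $C$ per unit. So $\OPT_t\leq B'+\e B$. In both cases the bound is $\bigl(1+O(\e)\bigr)\iopt$. \qed

\section{The integral setting} \label{integral}
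Rounding the LP found in Section~\ref{frac} gives the following guarantees.

\begin{theorem} \label{main}
Given an instance of ordered $k$-median with demands, we can deterministically find, in time $(\frac1\e\log N)^{O(1/\e^4)}\cdot\poly(L)$:
\begin{enumerate}[(a), nosep]
\item at most $k$ centers of cost at most $(5+\e)\iopt$;
\item at most $k+1$ centers of cost at most $(3+\e)\iopt$;
\item if $\D$ is a subset of the real line, at most $k$ centers of cost at most $(1+\e)\iopt$.
\end{enumerate}
For unit demands, the running time is $2^{O(\e^{-4}\log(1/\e))}\cdot\poly(L)$, with a polynomial independent of $\e$.
\end{theorem}

The next two theorems limit how far this can be extended. We prove them in Appendices~\ref{app-line} and~\ref{app-matroid}.

\begin{theorem} \label{linehard}
Ordered $k$-median is strongly NP-hard when $\D$ is a subset of the real line, all demands are $1$, and the weights form an arithmetic progression. This case has no FPTAS unless P${}={}$NP.
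\end{theorem}

\begin{theorem} \label{matroidhard}
Suppose that the constraint $|F|\leq k$ is replaced by independence in a given partition matroid. With binary demands, the resulting problem is NP-hard to approximate within any constant factor, even on a line.
\end{theorem}

\subsection{Rounding with the proxy costs $\{g_t(c_{ij})\}$} \label{round}
Fix $t$, and write $g=g_t$, $g_{ij}=g(c_{ij})$ and $Z=\OPT_t-\|t\|$.

\begin{lemma} \label{rounding}
In polynomial time we can find a set $F$ with $\sum_jd_j\,g(c(j,F)/\gm)\leq Z+\e$ for each of the following two choices: (a) $\gm=5$ and $|F|\leq k$; (b) $\gm=3$ and $|F|\leq k+1$.
\end{lemma}

The rest of this subsection proves the lemma. For $\al\in\R_+^\D$, the {\em load} of $i$ is $\sum_jd_j(\al_j-g_{ij})^+$. We say that $j$ {\em pays} $i$ if $\al_j>g_{ij}$, and that two points {\em conflict} if some $j$ pays both. By weak duality, if all loads are at most $\ld$, then
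\begin{equation} \label{dual}
\sum_jd_j\al_j-k\ld\leq Z .
\end{equation}
A {\em $z$-path} is a sequence of points in which each consecutive pair $i,j$ has $g_{ij}\leq z$. Since $g$ is non-decreasing, a $z$-path with at most $\gm$ edges from $j$ to $F$ shows that $g(c(j,F)/\gm)\leq z$. For a price $\ld>0$, we run two steps.

\begin{enumerate}[label=R\arabic*., topsep=0.5ex, itemsep=0.5ex]
\item {\bf Dual ascent.} Raise all $\al_j$ from $0$ at unit rate. A point $i$ becomes {\em tight} at the time $\tau_i$ when its load reaches $\ld$. Stop raising $\al_j$ as soon as $\al_j\geq g_{ij}$ for some tight $i$, and call this $i$ the {\em witness} of $j$.
\item {\bf Pruning.} Scan the tight points in non-decreasing order of $\tau_i$. Keep a point if it conflicts with no point kept earlier.
\end{enumerate}

No load exceeds $\ld$. If $j$ pays a tight point $i$, then $\al_j\leq\tau_i$, and if $i$ is the witness of $j$, then $\tau_i\leq\al_j$. The witness is either kept or in conflict with a kept point that became tight no later. Consequently,
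\begin{equation} \label{three}
\text{each $j$ has an $\al_j$-path with at most $3$ edges to a kept point $i$ with $\tau_i\leq\al_j$.}
\end{equation}

If at most $k$ points are kept for $\ld=\e/k$, then \eqref{dual} and \eqref{three} prove the lemma. For $\ld=2NC$, every $\al_j$ exceeds $C$, so only one point is kept. We may therefore use binary search to find $\ld_1<\ld_2$ with $2^n(\ld_2-\ld_1)\leq\e/n$ whose kept sets satisfy $|F_1|>k\geq|F_2|$. Let $\al^1,\al^2$ be the two dual solutions, and let $T_1,T_2$ be the two sets of tight points.

\begin{claim} \label{cont}
We have $\sum_jd_j|\al^1_j-\al^2_j|\leq2^n(\ld_2-\ld_1)$.
\end{claim}

\begin{proof}
Number the points in non-decreasing order of $\min\{\al^1_j,\al^2_j\}$, and let $\Delta_j=d_j|\al^1_j-\al^2_j|$. Fix $j$, and name the two runs $p,p'$ so that $\al^p_j\leq\al^{p'}_j$. Let $i$ be the witness of $j$ in run $p$. At time $\al^p_j$ its load is
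\[
\sum_{j'}d_{j'}\bigl(\min\{\al^p_{j'},\al^p_j\}-g_{ij'}\bigr)^+=\ld_p .
\]
Compare this sum with the final load of $i$ in run $p'$, which is at most $\ld_{p'}$. The term of $j$ grows by $\Delta_j$. The term of a later $j'$ does not shrink, and the term of an earlier $j'$ shrinks by at most $\Delta_{j'}$. So $\Delta_j\leq(\ld_2-\ld_1)+\sum_{j'<j}\Delta_{j'}$, and the claim follows by induction.
\end{proof}

Let $\al$ be the coordinatewise minimum of $\al^1$ and $\al^2$. Under $\al$, all loads are at most $\ld_1$, and every point of $T_1\cup T_2$ has load at least $\ld_1-\e/n$. Let $G$ be the graph of conflicts under $\al$ on the vertex set $T_1\cup T_2$. Both $F_1$ and $F_2$ are independent in $G$. Say that a set $F$ is {\em $\gm$-covering} if every $j$ has an $\al^2_j$-path with at most $\gm$ edges to $F$.

\begin{claim} \label{charge}
If $F$ is $\gm$-covering and contains an independent set $I$ of $G$ with $|I|=k$, then $\sum_jd_j\,g(c(j,F)/\gm)\leq Z+\e$.
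\end{claim}

\begin{proof}
Under $\al$, each $j$ pays at most one $i\in I$. If it does, then $g(c(j,F)/\gm)\leq g_{ij}=\al_j-(\al_j-g_{ij})$. If not, then $g(c(j,F)/\gm)\leq\al^2_j$. By Claim~\ref{cont}, the total is at most $\sum_jd_j\al_j+\frac\e n-k(\ld_1-\frac\e n)$. Now use \eqref{dual} and $k+1\leq n$.
\end{proof}

We need one more observation. Suppose that $i\in T_2$ becomes tight by time $\al^2_j$ in the second run. Then $i$ has an $\al^2_j$-path with two edges to each of its neighbors in $G$. Indeed, a point $j'$ that pays both under $\al$ also pays $i$ under $\al^2$, and so $\al_{j'}\leq\al^2_{j'}\leq\al^2_j$.

\paragraph{Part (a).}
Extend $F_1$ to a maximal independent subset $I'$ of $F_1\cup F_2$. For each $i\in F_2$, choose a member of $I'$ that is equal or adjacent to $i$. Since $|F_2|\leq k<|I'|$, some set $I\subseteq I'$ of size $k$ contains all the chosen points. By \eqref{three} and the observation, $I$ is $5$-covering. Apply Claim~\ref{charge} with $F=I$.

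\paragraph{Part (b).}
Every superset of $F_2$ is $3$-covering, by \eqref{three}. So is every dominating set of $G$, by the observation applied to the witnesses of the second run. Extend $F_2$ to a maximal independent set $I_2$ of $G$. If $|I_2|\geq k$, apply Claim~\ref{charge} to a set of size $k$ between $F_2$ and $I_2$.

Otherwise, start from a maximal independent set $I\supseteq F_1$ of $G$, and repeat the following round while some $v\in I_2\setminus I$ exists. As long as $v$ has a neighbor in $I$, perform a {\em step}: delete one such neighbor from $I$, and then add to $I$, one at a time, vertices not dominated by $I\cup\{v\}$, until there are none. Finish the round by adding $v$ to $I$.

The set $I$ stays independent, and after each step $I\cup\{v\}$ dominates $G$. No vertex of $I_2$ is ever deleted, so after at most $n$ rounds we have $I=I_2$. Thus $|I|$ goes from above $k$ to below $k$, and it drops by at most one in each step. After some step we therefore have $|I|=k$, and we apply Claim~\ref{charge} with $F=I\cup\{v\}$. This proves Lemma~\ref{rounding}. \qed

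\paragraph{Proof of Theorem~\ref{main}.}
Compute $t$ by Theorem~\ref{search}. By Lemma~\ref{rounding} and Claim~\ref{under}, we obtain solutions of cost at most $(1+\e)\gm(\OPT_t+\e)$. This is at most $\bigl(\gm+O(\e)\bigr)\iopt$, since $\iopt\geq1$. Parts (a) and (b) follow after scaling $\e$ by a constant.

For (c), we use systematic sampling on an optimal solution $y$ of (P$_t$). Going from left to right, give the points consecutive half-open subintervals of $[0,|y|)$ of lengths $y_i$. Choose $\omega\in[0,1)$ uniformly, and let $F$ consist of the points whose subintervals meet $\omega+\mathbb Z$. Then $1\leq|F|\leq k$. Every ball is a set of consecutive points, also in the truncated metric, so $F$ meets $\ball(j,r)$ with probability $\min\{1,y(\ball(j,r))\}$. Hence $c(j,F)$ is distributed as $c_j(y,\theta)$ for uniform $\theta$, and $\|t\|+\sum_jd_j\,g(c(j,F))$ has expectation $\OPT_t$. There are at most $n+1$ different outcomes $F$. We take the best one and apply Claim~\ref{under} with $\gm=1$.

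Finally, for unit demands we have $N=n$, and $(\ln n)^p\leq p!\cdot n$ for every integer $p\geq1$. This gives the last statement. \qed

\appendix
\section{Proof of Theorem~\ref{linehard}} \label{app-line}
We reduce from unweighted maximum cut, which is NP-hard~\cite{GareyJS76}. Let the graph have vertex set $V$ and edges $e_1,\dots,e_m$, and set $k=|V|$.

Each vertex gets a cluster of points, which we describe in local coordinates. The cluster has two {\em anchors}, at $0$ and $1$. The edge $e_h=uv$ owns four {\em slots}: the outer slots $4h-3$ and $4h$, and the inner slots $4h-2$ and $4h-1$. For an outer slot $s$, put a point at $-s$ in the cluster of $u$ and a point at $1+s$ in the cluster of $v$. For an inner slot, exchange the roles of $u$ and $v$. This gives $n=2k+8m$ points.

Each cluster has equally many points to the left and to the right of its anchors, so its $1$-medians are exactly its two anchors. Let $Y\leq n(4m+1)$ be the sum of the $1$-median costs of the clusters. Place the clusters at integer positions on the line, with gaps of length $Y+1$. Set $w_p=K-p$, where $K=n(Y+1)+1$.

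\medskip\noindent{\it Analysis.}
Call a solution {\em canonical} if it opens one anchor in each cluster. Its assignment costs sum to $Y$, so it costs at most $KY$. Any other solution misses a cluster, or opens exactly one point in each cluster and uses a non-anchor. Its assignment costs sum to at least $Y+1$, so it costs at least $(K-n)(Y+1)>KY$. Hence every optimal solution is canonical.

Describe a canonical solution by $x\in\{0,1\}^V$, where $x_v$ is the anchor opened for $v$. The two points of a slot $s$ owned by $uv$ have assignment costs $s+\xi$ and $s+\xi'$, where
\[
(\xi,\xi')=(x_u,1-x_v)\ \text{ for an outer slot},\qquad(\xi,\xi')=(1-x_u,x_v)\ \text{ for an inner slot}.
\]
So we obtain a non-increasing order by listing the slots from $4m$ down to $1$, with the larger cost first within each slot, and then the anchors. The anchors contribute an amount independent of $x$. Slot $s$ receives the weights $\beta_s+1$ and $\beta_s$, where $\beta_s=K-2(4m-s)-2$, and it contributes
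\[
\beta_s(2s+\xi+\xi')+s+\max\{\xi,\xi'\}.
\]
We have $\xi+\xi'=1+(x_u-x_v)$ for outer slots and $\xi+\xi'=1-(x_u-x_v)$ for inner slots. Since $\beta_s$ is affine in $s$, the terms in $x_u-x_v$ cancel over the four slots of an edge. The four maxima sum to $4$ if $x_u=x_v$, and to $2$ otherwise. So the cost is a constant minus twice the number of edges cut by $x$.

All coordinates, weights and solution costs are integers bounded by a polynomial in $n$. Thus the problem is strongly NP-hard, and an FPTAS would solve these instances exactly. \qed

\section{Proof of Theorem~\ref{matroidhard}} \label{app-matroid}
We reduce from set cover, which is NP-hard to approximate within any constant factor~\cite{RazS97}. Let $X_1,\dots,X_m$ be nonempty sets with union $U$. We give each set its own scale, by defining $z_s=(2m)^{m-s}$ and $\ell_s=(4m^2|U|)^s$ for $s=1,\dots,m$.

For each $s$ and each $e\in X_s$, create a point $p_{e,s}$ of demand $\ell_s$, and a partner of demand $1$ at distance $z_s$ from it. Place these pairs on a line, with gaps longer than $z_1$. The partition matroid allows all the partners and, for each $e$, all but one of the points $p_{e,s}$. The objective is
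\[
\sum_{s=1}^m\frac{\Top_{\ell_s}(F)}{\ell_sz_s},
\]
which corresponds to a non-increasing weight vector with at most $m+1$ runs. All numbers have polynomially many bits.

\medskip\noindent{\it Analysis.}
Adding centers does not increase the cost, so it suffices to consider bases of the matroid. For each $e$, a base omits exactly one point $p_{e,s(e)}$, whose assignment cost is $z_{s(e)}$. The set $\mathcal S=\{s(e):e\in U\}$ indexes a cover, and every minimal cover arises in this way.

The $s$-th term of the objective is at least $1$ if $s\in\mathcal S$. For an upper bound, note that $\ell_sz_s$ grows by a factor of $2m|U|$ from one index to the next. So the omitted points with $s(e)<s$ have total assignment cost, counted with their demands, at most $\ell_sz_s/(2m)$. Every other client has assignment cost at most $z_s$, and at most $z_s/(2m)$ if $s\notin\mathcal S$. The $s$-th term is therefore at most $1+\frac1m$ if $s\in\mathcal S$, and at most $\frac1m$ otherwise.

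Hence the cost of the base lies between $|\mathcal S|$ and $|\mathcal S|+1$. A $\rho$-approximation for this instance thus yields a $2\rho$-approximation for set cover. \qed

\begin{thebibliography}{99}

\bibitem{AhmadianNSW17}
S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward.
\newblock Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms.
\newblock In {\em Proceedings of FOCS}, 2017.

\bibitem{AouadS19}
A.~Aouad and D.~Segev.
\newblock The ordered $k$-median problem: surrogate models and approximation algorithms.
\newblock {\em Mathematical Programming}, 177:55--83, 2019.

\bibitem{ArcherRS03}
A.~Archer, R.~Rajagopalan, and D.~B. Shmoys.
\newblock Lagrangian relaxation for the $k$-median problem: new insights and continuity properties.
\newblock In {\em Proceedings of ESA}, 2003.

\bibitem{AryaGKMMP04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit.
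\newblock Local search heuristics for $k$-median and facility location problems.
\newblock {\em SIAM Journal on Computing}, 33(3):544--562, 2004.

\bibitem{Baker94}
B.~S. Baker.
\newblock Approximation algorithms for NP-complete problems on planar graphs.
\newblock {\em Journal of the ACM}, 41(1):153--180, 1994.

\bibitem{BravermanJKW19}
V.~Braverman, S.~H.-C. Jiang, R.~Krauthgamer, and X.~Wu.
\newblock Coresets for ordered weighted clustering.
\newblock In {\em Proceedings of ICML}, 2019. arXiv:1903.04351.

\bibitem{ByrkaSS18}
J.~Byrka, K.~Sornat, and J.~Spoerhase.
\newblock Constant-factor approximation for ordered $k$-median.
\newblock In {\em Proceedings of STOC}, 2018. arXiv:1711.01972.

\bibitem{ChakrabartyS18}
D.~Chakrabarty and C.~Swamy.
\newblock Interpolating between $k$-median and $k$-center: approximation algorithms for ordered $k$-median.
\newblock In {\em Proceedings of ICALP}, 2018. arXiv:1711.08715.

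\bibitem{ChakrabartyS19}
D.~Chakrabarty and C.~Swamy.
\newblock Approximation algorithms for minimum norm and ordered optimization problems.
\newblock In {\em Proceedings of STOC}, 2019. arXiv:1811.05022.

\bibitem{CharikarG99}
M.~Charikar and S.~Guha.
\newblock Improved combinatorial algorithms for the facility location and $k$-median problems.
\newblock In {\em Proceedings of FOCS}, 1999.

\bibitem{DengZ20}
S.~Deng and Q.~Zhang.
\newblock Ordered $k$-median with outliers and fault-tolerance.
\newblock arXiv:2011.04289, 2020.

\bibitem{GareyJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
\newblock Some simplified NP-complete graph problems.
\newblock {\em Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem{Gonzalez85}
T.~F. Gonzalez.
\newblock Clustering to minimize the maximum intercluster distance.
\newblock {\em Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{JainV01}
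K.~Jain and V.~Vazirani.
\newblock Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation.
\newblock {\em Journal of the ACM}, 48(2):274--296, 2001.

\bibitem{PulyassaryS26}
H.~Pulyassary and C.~Swamy.
\newblock Adaptive sampling for minimum-norm $k$-clustering.
\newblock arXiv:2607.12421, 2026.

\bibitem{RazS97}
R.~Raz and S.~Safra.
\newblock A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP.
\newblock In {\em Proceedings of STOC}, 1997.

\bibitem{Tamir01}
A.~Tamir.
\newblock The $k$-centrum multi-facility location problem.
\newblock {\em Discrete Applied Mathematics}, 109(3):293--307, 2001.

\end{thebibliography}
\end{document}
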